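# Minimax Posterior Contraction for Kernel Bayesian Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel density Bayesian inverse reinforcement learning (KD-BIRL) infers the reward of a test task from $n$ demonstrations. In place of a model of the environment, it uses $m$ demonstrations whose rewards are known. Its existing guarantee is consistency without a rate, under a smoothness assumption that optimal experts typically violate. We first prove exponential concentration of the unchanged KD-BIRL posterior, jointly in $m$ and $n$, without differentiability. We then show that feature-based KD-BIRL has no rate that is uniform over environments, and we give a kernel posterior that does. With $d$ reward parameters and action-gap exponent $\kappa$, it contracts in $L_1$ at the rate
$$n^{-\kappa/(2\kappa+2)}+m^{-\kappa/(2\kappa+\max(d,2))},$$
with an extra logarithmic factor when $d=2$. The state space and the dynamics are arbitrary. A matching lower bound shows that no method improves either exponent. A data-driven bandwidth attains the rate up to logarithms without knowledge of $\kappa$.

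## 1 Introduction

Inverse reinforcement learning (IRL) recovers an agent's objective from its behavior. Many rewards can explain the same demonstrations, so Bayesian IRL reports a distribution over rewards (Ramachandran & Amir, 2007). Its likelihood is ordinarily computed by solving a Markov decision process (MDP). This requires the dynamics, which are seldom known in clinical or biological applications.

Mandyam et al. (2024) use training tasks with known rewards instead. Their method, KD-BIRL, fits a conditional kernel density estimator (CKDE) to $m$ training demonstrations and treats it as the likelihood of $n$ test demonstrations. Their main theorem states that, as $m,n\to\infty$, the posterior concentrates on rewards whose behavior is $L_1$-close to that of the test expert.

That theorem leaves three gaps. It gives no rate. Its proof sends $m$ to infinity before $n$, so it does not control the effect of estimating the likelihood. It also relies on a likelihood that is twice differentiable, although an optimal expert switches actions abruptly as the reward changes. In a finite MDP with optimal experts and a connected reward set, even continuity forces all rewards to produce the same behavior.

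We address these gaps as follows.

1. For KD-BIRL itself, we bound the posterior mass outside an $L_1$ neighborhood by $C(e^{-cm}+e^{-cn})$. The result covers the original setting with no derivatives, as well as optimal experts (Theorem 5.1).
2. We show that feature-based KD-BIRL is not uniformly consistent, even over five-state MDPs (Proposition 5.2). We therefore use the kernel to estimate the optimal value function. The resulting posterior has a finite-sample contraction rate that does not depend on the state space (Theorem 5.4).
3. We prove that this rate is minimax, up to constants for $d\ne2$ and up to a logarithm for $d=2$ (Theorem 5.5). We also attain it adaptively, up to logarithms (Theorem 5.6).

Section 2 discusses earlier work, and Section 3 sets up the problem. Section 4 defines the new posterior, Section 5 states the guarantees, and Section 6 gives examples. Section 7 discusses limitations. Proofs are in the appendices.

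## 2 Related Work

**Posteriors with estimated likelihoods.** The closest quantitative result we know is that of Frazier et al. (2024) for simulation-based inference. For a kernel likelihood with smoothness order $k$, their guarantee involves the term $(\log m/m)^{k/(2k+D+d)}$, where $D$ is the dimension of an observation. Their theory applies beyond MDPs. We use the fact that experts optimize, which removes both the smoothness assumption and the dependence on $D$.

**Rates for IRL.** Schlaginhaufen & Kamgarpour (2026) prove $O(1/n)$ Kullback–Leibler (KL) rates for entropy-regularized IRL with access to the MDP. Tran et al. (2026) analyze low-rank multi-task IRL with finitely many states and known transitions. Both study point estimates. In our setting, the training demonstrations are the only substitute for the dynamics.

**Inverse optimization.** Our posterior is a Gibbs posterior (Bissiri et al., 2016) for an estimate of the suboptimality loss (Mohajerin Esfahani et al., 2018). Identity (1) below, which links that loss to regret, is standard in online inverse optimization (Bärmann et al., 2017). Those works can solve the forward problem, whereas we must estimate its value.

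**Estimation from derivatives.** Hall & Yatchew (2007) show that data on derivatives can reduce the effective dimension of nonparametric regression. Our estimator uses this effect through Sobolev's integral representation (Brenner & Scott, 2008, Chapter 4). Krishnamurthy & Yin (2021) sample Gibbs measures from passively observed gradients, and Akhavan et al. (2022) minimize smooth functions from passively observed values. Our function is nonsmooth, and our loss depends on its subgradient at the reported point.

## 3 Preliminaries

### 3.1 Experts

Consider an MDP with a standard Borel state space $\mathcal S$, a finite action set $\mathcal A$, a fixed initial distribution and a discount factor $\gamma<1$. Write $x=(s,a)$. The occupancy measure of a policy $\pi$ is $p^\pi=(1-\gamma)\sum_{k\ge0}\gamma^k\,\mathrm{Law}(S_k,A_k)$. Rewards have the form
$$R_w(x)=r_0(x)+w^\top\phi(x),\qquad w\in\mathcal R\subset\mathbb R^d .$$
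The set $\mathcal R$ is compact, and the features $\phi$ are bounded and known. The shared reward $r_0$ is bounded and may be zero or unknown.

The expert for $w$ follows a policy $\pi_w$ that maximizes $J_w(\pi)=\int R_w\,dp^\pi-\Omega(\pi)$. The penalty $\Omega$ is real-valued, common to all tasks and possibly unknown. We write $p_w=p^{\pi_w}$ and assume measurability in $w$. Two cases are of particular interest.

- *Optimal experts* have $\Omega=0$. They are deterministic and greedy for the optimal $Q$-function $Q_w$.
- *Soft-optimal experts* have $\Omega(\pi)=\alpha^{-1}\int\log\pi(a|s)\,dp^\pi$ for some $\alpha>0$. They follow the softmax policy of the soft Bellman equation.

### 3.2 Problem Setting

We observe i.i.d. training pairs $(w_j,x_j)_{j\le m}$ with $w_j\sim\nu$ and $x_j\sim p_{w_j}$. Independently, we observe i.i.d. test demonstrations $x_1^e,\dots,x_n^e$ from $p^\star=p_{w^\star}$, where $w^\star\in\mathcal R$. As in the analysis of Mandyam et al., the prior $\mathcal P$ equals $\nu$. The only exception is Theorem 5.1(b).

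**Assumption A.** The set $\mathcal R$ is the unit ball of a norm $\|\cdot\|$, and $|w^\top\phi(x)|\le1$ for all $w\in\mathcal R$ and all $x$. The density $q$ of $\nu$ relative to the uniform distribution on $\mathcal R$ satisfies $1/\Lambda\le q\le\Lambda$.

Boxes and ellipsoids qualify, since a translation can be absorbed into $r_0$. We write $|\cdot|$ for the Euclidean norm or for volume, and put $\pi^\star=\pi_{w^\star}$. Our two losses are
$$\ell(w)=\|p_w-p^\star\|_1,\qquad \rho(w)=J_{w^\star}(\pi^\star)-J_{w^\star}(\pi_w)\ge0 .$$
The first is the loss in the theorem of Mandyam et al. Its zero set is the equivalence class $[w^\star]$. For optimal experts, the second is $1-\gamma$ times the expected value difference (EVD) used in their experiments.

Let $V(w)=J_w(\pi_w)$ and $\mu(w)=\int\phi\,dp_w$. Since $V(u)\ge J_u(\pi_w)=V(w)+\langle\mu(w),u-w\rangle$, the function $V$ is convex with subgradient $\mu$. Hence the suboptimality loss
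$$F(w)=V(w)-J_w(\pi^\star)$$
is convex and nonnegative, vanishes at $w^\star$, and has subgradient $g(w)=\mu(w)-\mu(w^\star)$. Under Assumption A,
$$F(w)+\rho(w)=\langle g(w),w-w^\star\rangle\le\|w-w^\star\|\,\ell(w).\tag{1}$$

We say that the test task has *growth* $(\kappa,L)$, with $\kappa\ge0$, if
$$\ell(w)\le L\,\rho(w)^{\kappa/(1+\kappa)}\qquad\text{for all }w\in\mathcal R .\tag{2}$$
With the convention $0^0=1$, every task has growth $(0,2)$. The next lemma collects standard sufficient conditions for $\kappa>0$. Following Farahmand (2011), let $\Delta(s)$ be the gap between the best and second-best actions under $Q_{w^\star}(s,\cdot)$.

**Lemma 3.1.** *(i) For optimal experts and every $t>0$,*
$$\ell(w)\le\frac{2\,p_w(a\ne\pi^\star(s))}{1-\gamma},\qquad \ell(w)\le\frac{2}{1-\gamma}\Big(p^\star(\Delta\le t)+\frac{\rho(w)}t\Big).\tag{3}$$
*If $p^\star(\Delta\le t)\le C_0t^\kappa$ for all $t>0$, then (2) holds with $L=2(C_0+1)/(1-\gamma)$.*

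*(ii) For soft-optimal experts in any MDP, (2) holds with $\kappa=1$ and $L=\sqrt{2\alpha/(1-\gamma)}$.*

### 3.3 Conditional kernel density estimation

With Gaussian kernels of bandwidths $\sigma$ and $b$, the KD-BIRL likelihood and posterior are
$$\hat p_w(x)=\frac{\sum_j e^{-|w-w_j|^2/2b^2}K_\sigma(x,x_j)}{\sum_j e^{-|w-w_j|^2/2b^2}},\qquad \Pi^{\rm KD}(dw)\propto\prod_{i=1}^n\hat p_w(x_i^e)\,\mathcal P(dw).$$
Here $K_\sigma(x,x')=(2\pi\sigma^2)^{-D/2}e^{-|x-x'|^2/2\sigma^2}$, and $D\ge0$ is the number of continuous coordinates of $x$. The feature-based version applies $K_\sigma$ to $\phi(x)$ and $\phi(x_j)$.

## 4 Methods

The CKDE estimates an entire distribution for every reward. By (1), however, regret is determined by one convex function of $d$ variables and its subgradients. Each training demonstration gives an unbiased observation $\phi(x_j)$ of the subgradient $\mu(w_j)$. We integrate these observations with a kernel.

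Suppose that Assumption A holds. For $0<h\le1/2$ and $w\in\mathcal R_h:=(1-h)\mathcal R$, put $w^\circ=w/(1-h)$ and
$$k_h(w,u)=\int_h^1 \mathbf 1\{\|u-(1-t)w^\circ\|\le t\}\,\frac{dt}{t^{d+1}} .$$
This combines box kernels at all bandwidths between $h$ and $1$, shifted to stay inside $\mathcal R$. We estimate the suboptimality loss by
$$\hat F_h(w)=\frac1m\sum_{j=1}^m\frac{k_h(w,w_j)}{q(w_j)}\,(w^\circ-w_j)^\top\phi(x_j)-\frac1n\sum_{i=1}^n w^\top\phi(x_i^e).$$
The *kernel value posterior* with inverse temperature $\lambda>0$ is
$$\Pi_{h,\lambda}(dw)\propto \mathbf 1\{w\in\mathcal R_h\}\,e^{-\lambda\hat F_h(w)}\,\mathcal P(dw).$$
It takes the same inputs as feature-based KD-BIRL and never solves an MDP.

## 5 Theoretical Guarantees

We begin with the unchanged KD-BIRL posterior. Expectations are over both datasets.

**Theorem 5.1.** *Suppose that each $p_w$ has a density on $\mathbb R^D\times\mathcal E$ with respect to Lebesgue times counting measure, where $\mathcal E$ is a finite subset of a Euclidean space. Let $\sigma=\sigma_m\to0$ with $m\sigma_m^D\to\infty$. Assume one of the following.*

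*(a) The family $(p_w)$, which need not come from an MDP, is continuous in $L_1$. Moreover, $\mathcal P(w:\mathrm{KL}(p^\star\|p_w)<t)>0$ for all $t>0$.*

*(b) Assumption A holds, the experts are optimal, and $\int\log_+(1/\Delta)\,dp^\star<\infty$. The prior is any distribution with $w^\star\in\operatorname{supp}\mathcal P\subset\operatorname{int}\mathcal R$.*

*(c) Assumption A holds, the MDP is finite, and the experts are optimal and break ties in a fixed order. The reward $w^\star$ lies outside a certain finite union of hyperplanes determined by the MDP.*

*Then for every $\epsilon>0$ and every sufficiently small $b>0$, there are $C,c>0$ such that*
$$\mathbb E\,\Pi^{\rm KD}(\ell\ge\epsilon)\le C(e^{-cm}+e^{-cn})\qquad\text{for all }m,n .$$
*In case (c), the same bound holds for $\mathbb E\,\Pi^{\rm KD}(\mathcal R\setminus[w^\star])$.*

By Scheffé's lemma, case (a) contains the likelihoods and priors allowed by Mandyam et al. Cases (b) and (c) allow discontinuous likelihoods. A diagonal argument gives a bandwidth sequence $b\to0$ along which the posterior is consistent whenever $\min(m,n)\to\infty$.

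The constants in Theorem 5.1 depend on the environment. The next result shows that this dependence persists for the feature-based CKDE, even with a single feature.

**Proposition 5.2.** *Let $\nu$ be uniform on $[-1,1]$. Fix bandwidths $\sigma_m\in(0,1]$ and $b_m\to0$ with $mb_m/\log m\to\infty$. There is a sequence of five-state MDPs with optimal experts, indexed by $m$, in which $\ell=2$ and $\rho=0.005$ outside $[w^\star]$. Along this sequence, feature-based KD-BIRL satisfies $\mathbb E\,\Pi^{\rm KD}([w^\star])\to0$ as $m,n\to\infty$.*

We now turn to the kernel value posterior, under Assumption A. Let $U$ be uniform on $\mathcal R$, and define
$$F_h(w)=\mathbb EF(w+hU),\qquad\psi(h)=\min_{\mathcal R_h}F_h\qquad(0<h\le1).$$
The quantity $\psi$ measures smoothing bias. The noise level is
$$\omega(h)=\frac1{\sqrt n}+4\Lambda\Big(\sqrt{\frac{v(h)}m}+\frac{h^{1-d}}m\Big),\qquad v(h)=h^{2-d}+d\int_h^1t^{1-d}\,dt .$$
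Both $v$ and $\omega$ are nonincreasing. We first control the estimation step.

**Lemma 5.3.** *Let $Z(w)=\hat F_h(w)-F_h(w)+\mathbb EF(U)$. For $w,w'\in\mathcal R_h$ and $0<\lambda\le1/\omega(h)$,*
$$\mathbb EZ(w)=0,\qquad\mathbb Ee^{\pm\lambda Z(w)}\le e^3,\qquad\mathbb Ee^{\lambda(Z(w')-Z(w))}\le e^3 .$$

These pointwise bounds suffice for our main result. Put $\bar d=\max(d,2)$ and
$$\delta=n^{-1/2}+m^{-(1+\kappa)/(2\kappa+\bar d)} .$$
Let $\delta_+=\delta$ if $d\ne2$, and $\delta_+=n^{-1/2}+\sqrt{\log(em)/m}$ if $d=2$.

**Theorem 5.4.** *Under Assumption A, for every MDP, every $w^\star\in\mathcal R$, all $m,n\ge1$, $0<h\le1/2$ and $0<\lambda\le1/\omega(h)$,*
$$\mathbb E\int\rho\,d\Pi_{h,\lambda}\le\frac{41\,\Lambda^2(d+1)^2}{\lambda}\,e^{2\lambda\psi(2h)} .\tag{4}$$
*Suppose that the test task has growth $(\kappa,L)$. Take $h=\frac12m^{-1/(2\kappa+\bar d)}$ and $1/\lambda=\omega(h)+(4Lh)^{1+\kappa}$. Then*
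$$\mathbb E\int\rho\,d\Pi_{h,\lambda}\le C\delta_+,\qquad \mathbb E\int\|p_w-p^\star\|_1\,\Pi_{h,\lambda}(dw)\le C\delta_+^{\kappa/(1+\kappa)},\tag{5}$$
*where $C$ depends only on $d,\Lambda,\kappa,L$.*

By Markov's inequality, the expected posterior mass at $L_1$ distance more than $M\delta_+^{\kappa/(1+\kappa)}$ is at most $C/M$. The theorem needs no densities, no metric on states and no KL support condition. With $\kappa=0$, it bounds the EVD in every MDP by $C(n^{-1/2}+m^{-1/d})$ for $d\ge3$.

No procedure, Bayesian or otherwise, can improve these exponents.

**Theorem 5.5.** *Fix $d\ge1$, $\kappa\ge0$ and $L>0$, and let $\nu$ be uniform on $[-1,1]^d$. There is $c>0$ with the following property. Let $m,n\ge1$, and let $\Pi$ be any distribution on $\mathcal R$ computed from the data, from $\mathcal S,\mathcal A,\phi,r_0,\gamma$, and from the initial distribution. Then some finite MDP with optimal experts and some $w^\star$ satisfy Assumption A, condition (2), and*
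$$\mathbb E\,\Pi\big(\rho\ge c\,\delta\ \text{ and }\ \ell\ge c\,\delta^{\kappa/(1+\kappa)}\big)\ge1/4 .$$

Finally, we remove the need to know $\kappa$ and $L$ by comparing bandwidths, in the manner of Lepski (1991). Let $N=m+n$ and $\bar\omega(h)=(d+7)\log(eN)\,\omega(h)$, and define
$$\hat\psi(h)=-\omega(h)\log\int_{\mathcal R_h}e^{-\hat F_h(w)/\omega(h)}\,\frac{dw}{|\mathcal R_h|} .$$
Let $\hat h$ be the largest element of $H=\{2^{-k}:k\in\mathbb N,\ 2\le k\le2+\log_2m\}$ for which $\hat\psi(2h)-\hat\psi(h)\le3\bar\omega(h)$. If there is none, let $\hat h=\min H$.

**Theorem 5.6.** *Under Assumption A, for every $(\kappa,L)$ satisfying (2), the posterior $\Pi_{\hat h,1/\bar\omega(\hat h)}$ obeys (5) with $\delta_+$ replaced by $\delta_+\log^2(eN)$.*

## 6 Examples

We interpret the bounds in the two kinds of environment studied by Mandyam et al., with data sampled as in Section 3.2. We report no new experiments.

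**Gridworld.** With optimal experts the likelihood is piecewise constant, so the earlier theorem does not apply. Theorem 5.1(c) shows that, for almost every test reward, KD-BIRL identifies the exact equivalence class with exponentially small error.

**Sepsis treatment.** Here there are 46 state variables and $d=3$ features. Even granting a twice differentiable likelihood, the density-estimation term from Section 2 has order $m^{-2/53}$, ignoring logarithms. With bounded features, Theorem 5.4 gives EVD of order $n^{-1/2}+m^{-1/3}$ under no condition on the dynamics. For soft-optimal experts, or under the action-gap condition with $\kappa=1$, it gives EVD of order $n^{-1/2}+m^{-2/5}$ and $L_1$ error of order $n^{-1/4}+m^{-1/5}$. The $n^{-1/4}$ term is slower than the rate available for soft-optimal experts with known dynamics. Theorem 5.5 shows that it is unavoidable over tasks with growth $(1,L)$.

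## 7 Discussion

The optimality of the experts can replace smoothness of the likelihood. It makes the value convex in the reward, and it turns each training demonstration into a noisy subgradient. This structure extends the guarantee for KD-BIRL to optimal experts and determines the best contraction rate that is uniform over environments.

**Limitations.** The polynomial rates concern the kernel value posterior, which uses the density of the training rewards. We make no claim about the coverage of its credible sets. Theorem 5.1 holds the reward bandwidth fixed or reduces it slowly, so it does not cover every schedule considered by Mandyam et al. A logarithmic gap remains at $d=2$. The lower bound uses $r_0\ne0$, which amounts to fixing one of $d+1$ weights at one. Smaller classes of environments or experts may admit faster rates.

**Future Work.** Our $m$ counts independently drawn training rewards. The upper bounds in Theorems 5.4 and 5.6 remain valid when $\phi(x_j)$ is replaced by an average over demonstrations of one task, because their proofs use only its mean and range. The sharp trade-off between the number of tasks and the demonstrations per task is not determined here. Neither is the rate when $q$ is unknown.

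## A Proof of Lemma 3.1

(i) Couple the two experts so that their paths agree until the first time $\tau$ at which their actions differ. Then
$$\ell(w)\le2(1-\gamma)\sum_k\gamma^k\Pr(\tau\le k)=2\sum_k\gamma^k\Pr(\tau=k).$$
On $\{\tau=k\}$, the expert for $w$ plays $A_k\ne\pi^\star(S_k)$. This gives the first inequality.

Let $\Delta(s,a)=\max_{a'}Q_{w^\star}(s,a')-Q_{w^\star}(s,a)$. Integrating the Bellman equation against $p_w$ gives the performance difference identity $\rho(w)=\int\Delta(s,a)\,dp_w$ (Kakade & Langford, 2002). On $\{\tau=k\}$, either $\Delta(S_k)\le t$ on the test expert's path, or $\Delta(S_k,A_k)>t$ on the other path. Markov's inequality now gives the second inequality. For (2), take $t=\rho(w)^{1/(1+\kappa)}$, or let $t\downarrow0$ if $\rho(w)=0$.

(ii) The soft Bellman equation reads $\alpha^{-1}\log\pi^\star(a|s)=R_{w^\star}(s,a)+\gamma\mathbb E[f(S')|s,a]-f(s)$, where $f$ is the bounded soft value function. Integrating it against $p_w$ and $p^\star$ gives $\rho(w)=\alpha^{-1}\int\log(\pi_w/\pi^\star)\,dp_w$.

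Let $\mathbb P_w$ be the law of the expert's path stopped at an independent time $T$ with $\Pr(T=k)=(1-\gamma)\gamma^k$. The last state-action pair has law $p_w$. Pinsker's inequality, data processing and the chain rule give
$$\ell(w)^2\le2\,\mathrm{KL}(\mathbb P_w\|\mathbb P_{w^\star})=2\alpha\rho(w)/(1-\gamma).\qquad\square$$

## B Proof of Theorem 5.1

Define the probability measure $W_w(du)\propto e^{-|w-u|^2/2b^2}\nu(du)$, and put $\bar p_w=\int p_u\,W_w(du)$. Let $B(w,r)$ denote a closed Euclidean ball. For each $r>0$,
$$W_w(|u-w|>r)\le\frac{e^{-3r^2/8b^2}}{\nu(B(w,r/2))}\longrightarrow0\qquad\text{as }b\to0 .\tag{6}$$
By compactness, the convergence is uniform over $\operatorname{supp}\nu$.

We first show that there is $\eta>0$ such that the following hold for all small $b$.

- **(S1)** $\|\bar p_w-p^\star\|_1\ge\eta$ for $\mathcal P$-almost every $w$ with $\ell(w)\ge\epsilon$.
- **(S2)** $\mathrm{KL}(p^\star\|\bar p_{w_0})\le\eta^2/4$ for some $w_0\in\operatorname{supp}\mathcal P$.

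**Case (a).** Uniform continuity and (6) give (S1) with $\eta=\epsilon/2$.

The set $E=\{u:\mathrm{KL}(p^\star\|p_u)<\eta^2/8\}$ has positive $\nu$-measure. The Besicovitch density theorem states that $\nu(E\mid B(w,r))\to1$ as $r\to0$ for $\nu$-almost every $w\in E$ (Evans & Gariepy, 1992, §1.7). Take such a point $w_0\in\operatorname{supp}\nu$.

The measure $W_{w_0}$ is a mixture of the measures $\nu(\cdot\mid B(w_0,r))$, with mixing density proportional to $\nu(B(w_0,r))\,re^{-r^2/2b^2}$. As in (6), this density concentrates at zero when $b\to0$. Hence $W_{w_0}(E)\to1$. Convexity of KL gives $\mathrm{KL}(p^\star\|\bar p_{w_0})\le\eta^2/8-\log W_{w_0}(E)$, which proves (S2).

**Case (b).** Since $p^\star(a\ne\pi^\star(s))=0$, averaging the first inequality in (3) gives
$$\int\ell\,dW_w\le\frac{\|\bar p_w-p^\star\|_1}{1-\gamma}.\tag{7}$$
For small $b$ and all $w\in\operatorname{supp}\mathcal P$, we have $B(w,b)\subset\mathcal R$ and $W_w\ge c\,\mathrm{Unif}(B(w,b))$. Here and below in this case, constants do not depend on $b$ or $w$. Monotonicity of subgradients gives
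$$\langle g(w),u-w\rangle\le\langle g(u),u-w\rangle\le\|u-w\|\,\ell(u).$$
Averaging the positive part over $B(w,b)$ yields $|g(w)|\le C\int\ell\,dW_w$. By (1) and (7), $\rho(w)\le C'\|\bar p_w-p^\star\|_1$. Since $\Delta>0$ holds $p^\star$-almost everywhere, the second inequality in (3) bounds $\rho$ away from zero on $\{\ell\ge\epsilon\}$. This proves (S1).

For (S2), take $w_0=w^\star$. On the stopped path of Appendix A, put $\Gamma=\frac{1-\gamma}2\min_{k\le T}\Delta(S_k)$. Because $\|Q_u-Q_{w^\star}\|_\infty\le\|u-w^\star\|/(1-\gamma)$, the policies $\pi_u$ and $\pi^\star$ agree along the path whenever $\|u-w^\star\|<\Gamma$. Thus $\mathbb P_u\ge\mathbf 1\{\|u-w^\star\|<\Gamma\}\,\mathbb P_{w^\star}$. Averaging over $u$ and applying data processing,
$$\mathrm{KL}(p^\star\|\bar p_{w^\star})\le\mathbb E_{w^\star}\big[-\log W_{w^\star}(u:\|u-w^\star\|<\Gamma)\big].$$
The integrand tends to zero by (6). For small $b$ it is at most $C+d\log_+(1/\Gamma)$. This bound is integrable, since
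$$\mathbb E_{w^\star}\sum_{k\le T}\log_+\frac1{\Delta(S_k)}=\frac1{1-\gamma}\int\log_+\frac1\Delta\,dp^\star<\infty .$$
Dominated convergence proves (S2).

**Case (c).** Each $Q_w(s,a)$ is a maximum of finitely many affine functions of $w$. Remove the hyperplanes on which two distinct functions from this finite collection agree. The policy $\pi_w$ is constant on each remaining open cell.

Let $A$ be a nonempty intersection of a cell with $\mathcal R$. It is convex and has positive volume. For $w\in A$ and $b\le1$, it contains $w+b(A-w)$. Therefore $W_w(A)\ge c$, uniformly in $w$, $b$ and the finitely many cells. Now (7) gives $c\,\ell(w)\le\|\bar p_w-p^\star\|_1/(1-\gamma)$, which proves (S1). For the cell containing $w^\star$, (6) gives $\mathrm{KL}(p^\star\|\bar p_{w^\star})\le-\log W_{w^\star}(A)\to0$, which proves (S2).

**From (S1) and (S2) to concentration.** Fix such a $b$. Put $M=\operatorname{diam}(\mathcal R)/b^2$ and $\theta=\eta^2/20$.

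The gradient of $\log\hat p_w(x)$ in $w$ is $b^{-2}$ times a difference of two weighted means of points of $\mathcal R$. Hence $\log\hat p_w(x)$ is $M$-Lipschitz in $w$, for every $x$ and $\sigma$. The same is true of $\log\bar p_w(x)$ wherever it is finite. In particular, the $\bar p_w$ are mutually equivalent, and by (S2) they dominate $p^\star$.

Let $\mathcal B$ be the subset of $\{\ell\ge\epsilon\}$ on which (S1) holds. Pinsker's inequality gives
$$\int\log(\bar p_w/\bar p_{w_0})\,dp^\star\le\eta^2/4-\eta^2/2=-5\theta\qquad(w\in\mathcal B).\tag{8}$$

Next, for fixed $w$ and $t>0$, we claim that
$$\Pr(\|\hat p_w-\bar p_w\|_1>t)\le Ce^{-cm}.\tag{9}$$
This is a weighted form of the theorem of Devroye (1983). Let $\hat f$ be $1/m$ times the numerator of $\hat p_w$, and let $f=\int e^{-|w-u|^2/2b^2}p_u\,\nu(du)$. Then $\mathbb E\hat f=K_\sigma f\to f$ in $L_1$, and $\operatorname{Var}\hat f(x)\le K_\sigma f(x)/(m\sigma^D)$. For every set $A$ of finite measure,
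$$\mathbb E\|\hat f-K_\sigma f\|_1\le\sqrt{|A|\,|\mathcal E|/(m\sigma^D)}+2\int_{A^c}K_\sigma f .$$
Hence $\mathbb E\|\hat f-f\|_1\to0$. Changing one training pair changes $\|\hat f-f\|_1$ by at most $2|\mathcal E|/m$. McDiarmid's inequality, with Hoeffding's inequality for the denominator of $\hat p_w$, proves (9).

By Markov's inequality,
$$\bar p_w\big(|\log(\hat p_w/\bar p_w)|>t\big)\le\|\hat p_w-\bar p_w\|_1/(1-e^{-t}).$$
Since $p^\star\ll\bar p_w$, this set has $p^\star$-probability at most $t$ once $\|\hat p_w-\bar p_w\|_1$ is below a fixed constant. Apply this at $w$ and at $w_0$. Both $\log(\hat p_w/\hat p_{w_0})$ and $\log(\bar p_w/\bar p_{w_0})$ are bounded in absolute value by $M\operatorname{diam}\mathcal R$. Taking $t$ small, (9) shows that their $p^\star$-means differ by at most $\theta$, except with probability $Ce^{-cm}$.

Take a finite $(\theta/M)$-net of $\mathcal B$ inside $\mathcal B$. At each net point, apply (8), the preceding comparison, and Hoeffding's inequality for the test sample with tolerance $\theta$. Then extend by the Lipschitz bound. Except with probability $C(e^{-cm}+e^{-cn})$,
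$$\frac1n\sum_i\log\frac{\hat p_w(x_i^e)}{\hat p_{w_0}(x_i^e)}\le-2\theta\qquad\text{for all }w\in\mathcal B .$$
The left side is always at least $-\theta$ on $B(w_0,\theta/M)$. On this event, therefore,
$$\Pi^{\rm KD}(\ell\ge\epsilon)\le e^{-n\theta}/\mathcal P(B(w_0,\theta/M)).$$
This proves the bound. In case (c), $\ell$ takes finitely many values, so $\{\ell\ge\epsilon\}=\mathcal R\setminus[w^\star]$ for small $\epsilon$. $\square$

## C Proof of Proposition 5.2

Take $\gamma=1/2$, $r_0=0$ and $w^\star=-1/2$. The initial state has feature $0$, and the other four states are absorbing. Action 1 leads with equal probabilities to two states with features $\pm\sigma_m$. Action 2 leads to states with features $0$ and $1$, with probabilities $0.98$ and $0.02$. Experts choose action 1 initially exactly when $w\le0$. For $w>0$, we have $\ell(w)=2$ and $\rho(w)=0.005$.

Every test feature $y$ lies in $\{0,\pm\sigma_m\}$. Let $M_a(y)\le1$ be the mean of $e^{-(y-\phi(x))^2/2\sigma_m^2}$ under the occupancy measure of action $a$. Then
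$$M_1(0)=\tfrac12(1+e^{-1/2})<0.81,\qquad M_2(0)\ge0.99,$$
$$M_1(\pm\sigma_m)=\tfrac12e^{-1/2}+\tfrac14(1+e^{-2})<0.59,\qquad M_2(\pm\sigma_m)\ge0.99e^{-1/2}>0.60 .$$

Drop the constant factor of $K_\sigma$, and divide the numerator and denominator of the CKDE by $mb_m$. Both are $b_m^{-2}$-Lipschitz in $w$. Bernstein's inequality on a grid of mesh $m^{-3}$ shows that both are uniformly within $o_P(1)$ of their means. The mean of the denominator is bounded below. Hence, uniformly in $w$,
$$\hat p_w(y)=(1-\alpha_w)M_1(y)+\alpha_wM_2(y)+o_P(1),\qquad\alpha_w=W_w((0,1]).$$
Reflection gives $\alpha_w\le1/2$ for $w\le0$, while (6) gives $\alpha_{w'}\to1$ uniformly for $w'\ge1/2$. With probability tending to one, $\hat p_w(y)/\hat p_{w'}(y)\le0.996$ for all such $w,w',y$. On that event, $\Pi^{\rm KD}([w^\star])\le2(0.996)^n$. $\square$

## D Proofs of Lemma 5.3 and Theorem 5.4

**Proof of Lemma 5.3.** Put $u_t=(1-t)w^\circ+tU$, so that $u_h=w+hU$ and $u_1=U$. The map $t\mapsto V(u_t)$ is convex and Lipschitz. Its derivative is $\langle\mu(u_t),u_t-w^\circ\rangle/t$ for almost every $t$. Relative to the law of $U$, the point $u_t$ has density $t^{-d}\mathbf 1\{\|u-(1-t)w^\circ\|\le t\}$. Integrating from $h$ to $1$ gives
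$$\mathbb EV(w+hU)-\mathbb EV(U)=\mathbb E\big[k_h(w,U)\langle\mu(U),w^\circ-U\rangle\big].$$
The right side is the mean of each summand $\xi_j(w)$ in the first sum of $\hat F_h$. Since $\mathbb EU=0$, subtracting $\langle w,\mu(w^\star)\rangle$ gives $\mathbb E\hat F_h(w)=F_h(w)-\mathbb EF(U)$.

The sets $(1-t)w^\circ+t\mathcal R$ increase with $t\in[0,1]$. Let $\tau(u)$ be the first $t$ at which they contain $u$. Then
$$\Pr(\tau(U)\le t)=t^d,\qquad\|u-w^\circ\|\le2\tau(u),\qquad k_h(w,u)\le\max(\tau(u),h)^{-d}.$$
Consequently,
$$|\xi_j(w)|\le2\Lambda h^{1-d},\qquad\mathbb E\xi_j(w)^2\le4\Lambda\,\mathbb E\max(\tau(U),h)^{2-2d}=4\Lambda v(h).$$

Let $Y_j=\lambda(\xi_j(w')-\xi_j(w))/m$. The condition on $\lambda$ gives $|Y_j|\le1$ and $\sum_j\mathbb EY_j^2\le1$. Since $e^y\le1+y+y^2$ on $[-1,1]$, we get $\mathbb E\exp\sum_j(Y_j-\mathbb EY_j)\le e$. The test summands $(w-w')^\top\phi(x_i^e)$ lie in $[-2,2]$. By Hoeffding's lemma, they contribute an independent factor of at most $e^{2\lambda^2/n}\le e^2$. The same computation applies to $\pm Z(w)$. $\square$

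**Proof of Theorem 5.4.** A small value of $F(w)$ need not make $\rho(w)$ small, because $w$ may lie just across a boundary at which the optimal action changes. We show that $\rho$ is nevertheless small on average over each relevant sublevel set.

*Step 1: a common point of the sublevel sets.* Put $\beta=\psi(2h)$. Let $z_0$ minimize $F_{2h}$ on $\mathcal R_{2h}$, and let $z_1=(z_0+w^\star)/2\in\mathcal R_h$. Jensen's inequality gives $F\le F_h$ on $\mathcal R_h$ and $F(z_0)\le\beta$. Convexity and $F(w^\star)=0$ give
$$\psi(h)\le F_h(z_1)=\mathbb EF\big(\tfrac12(z_0+2hU)+\tfrac12w^\star\big)\le\psi(2h)/2 .\tag{10}$$
We have $w-w^\star=2(w-z_1)+(z_0-w)$ and $\langle g(w),z_0-w\rangle\le F(z_0)-F(w)\le\beta$. By (1),
$$\rho(w)\le2\langle g(w),w-z_1\rangle+\beta .\tag{11}$$

*Step 2: averaging over a sublevel set.* For $t>\beta$, the set $C_t=\{w\in\mathcal R_h:F_h(w)\le t\}$ is a convex body containing $z_1$, and $0\le F\le t$ on it. Consider a ray from $z_1$ in a unit direction $\zeta$ that leaves $C_t$ at distance $r_1$. Put $f(r)=F(z_1+r\zeta)$. Then $f'(r)=\langle g(z_1+r\zeta),\zeta\rangle$ for almost every $r$, and
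$$\int_0^{r_1}f'(r)r^d\,dr=f(r_1)r_1^d-d\int_0^{r_1}f(r)r^{d-1}dr\le t\,d\int_0^{r_1}r^{d-1}dr .$$
Integrating over directions and using (11), we obtain
$$\frac1{|C_t|}\int_{C_t}\rho(w)\,dw\le2d\cdot t+\beta .\tag{12}$$

*Step 3: mixing the sublevel sets.* Let $G$ have density proportional to $e^{-\lambda\max(F_h,\beta)}$ on $\mathcal R_h$. To sample from $G$, draw $T$ with density proportional to $e^{-\lambda t}|C_t|$ on $(\beta,\infty)$, and then draw uniformly from $C_T$.

We bound $\mathbb ET$ by the cone comparison of Kalai & Vempala (2006). For $0<\theta\le1$, convexity gives $z_1+\theta(C_t-z_1)\subset C_{\beta+\theta(t-\beta)}$. Thus $|C_t|/(t-\beta)^d$ is nonincreasing. It follows that $T-\beta$ has a nonincreasing density relative to the gamma law with shape $d+1$ and rate $\lambda$. Hence $\mathbb ET\le\beta+(d+1)/\lambda$, and (12) gives
$$\int\rho\,dG\le2(d+1)^2(\beta+1/\lambda)\le2(d+1)^2e^{\lambda\beta}/\lambda .\tag{13}$$

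*Step 4: the data.* We have $0\le\max(F_h,\beta)-F_h\le\beta$. The bounds on $q$ and Jensen's inequality give
$$\frac{d\Pi_{h,\lambda}}{dG}(w)\le\Lambda^2e^{\lambda\beta}\frac{e^{-\lambda Z(w)}}{\int e^{-\lambda Z}dG}\le\Lambda^2e^{\lambda\beta}\int e^{\lambda(Z(w')-Z(w))}\,G(dw').$$
The measure $G$ is deterministic. By Lemma 5.3, the expectation of the right side is at most $\Lambda^2e^{\lambda\beta+3}$. Together with (13) and $2e^3<41$, this proves (4).

*Step 5: rates.* By (1) and (2), $y=F(w)+\rho(w)$ satisfies $y\le L\|w-w^\star\|\,y^{\kappa/(1+\kappa)}$. Hence $F(w)\le(L\|w-w^\star\|)^{1+\kappa}$. Evaluating $F_{2h}$ at $(1-2h)w^\star$ gives
$$\psi(2h)\le\mathbb EF\big(w^\star+2h(U-w^\star)\big)\le(4Lh)^{1+\kappa}.\tag{14}$$
The stated tuning therefore has $\lambda\psi(2h)\le1$.

We have $v(h)=1$ for $d=1$, $v(h)=1+2\log(1/h)$ for $d=2$, and $v(h)\le4h^{2-d}$ for $d\ge3$. Substituting the chosen $h$ gives $1/\lambda\le C\delta_+$. This proves the first bound in (5). The second follows from (2) and Jensen's inequality. $\square$

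## E Proof of Theorem 5.5

We use Le Cam's two-point method, with random action labels that hide the expert's choices.

**Construction.** Let $\gamma=1/2$, $0<r\le1/2$ and $0<\eta\le1$. Put $t=\eta r$ and $\theta=c_1t^\kappa$, where $c_1\le1/4$ is chosen below.

The absorbing states are $\pm e_0,\dots,\pm e_d\in\mathbb R^{d+1}$. The reward at such a state $z$ is $\langle(1,w),z\rangle$, and all other rewards are zero. Thus Assumption A holds. For $y\in[-1,1]^{d+1}$, define
$$P_y(\pm e_i)=\frac{1\pm y_i}{2(d+1)},$$
a distribution with mean $y/(d+1)$.

With probability $1-\theta$, the process starts in a state from which every action leads to $P_0$. Otherwise it starts uniformly in one of $M=8(m+n)^2$ *decision states*. For a sign $\varsigma\in\{+1,-1\}$, each decision state offers the $2d+2$ options
$$y\in\{\pm e_1,\dots,\pm e_d,\ \ re_0,\ \ re_0+\varsigma e_1/2\}.$$
Option $y$ leads to $P_{\eta y}$. Call the last two options *flat* and *tilted*. At each decision state, actions are matched to options by an unknown cyclic shift.

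The expert for $w$ picks the option $y(w)$ that maximizes $\langle(1,w),y\rangle$. Ties are broken in a fixed order of options, with tilted before flat. In all other states, the expert plays the first action.

**Losses.** At $w^\star=-\varsigma re_1/2$ the flat option is best, and at $w^\star=\varsigma re_1/2$ the tilted option is best. In both cases the margin in $\langle(1,w^\star),y\rangle$ is $r/4$. If $y(w)=y(w^\star)$, both losses vanish. Otherwise,
$$\theta\le\ell(w)\le2\theta,\qquad\rho(w)\ge\frac{\theta\eta r}{8(d+1)}=\frac{c_1t^{1+\kappa}}{8(d+1)} .\tag{15}$$
Choose $c_1$ so that $2c_1^{1/(1+\kappa)}\le L(8d+8)^{-\kappa/(1+\kappa)}$. Then (2) holds.

We compare two pairs of instances $(\varsigma,w^\star)$.

- Pair I consists of $(+1,-re_1/2)$ and $(+1,re_1/2)$.
- Pair II consists of $(+1,-re_1/2)$ and $(-1,re_1/2)$.

No $w$ has zero loss in both members of a pair. In Pair I, it would have to select both the flat and the tilted option. In Pair II, it would have to select the flat option under both signs, but this option requires $\varsigma\langle w,e_1\rangle<0$. The zero-loss sets do not depend on the shifts.

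**Information.** Draw the shifts independently and uniformly. Compare the data with an ideal experiment in which every action observed at a decision state is a fresh uniform draw. The two can be coupled to agree unless a decision state is sampled twice. That event has probability at most $(m+n)^2/M=1/8$.

In the ideal experiment, the samples are independent. With probability $1/2$, a sample for reward $w$ is an initial pair, whose law depends on neither $w$ nor $\varsigma$. Otherwise its state has law $P_{\theta\eta y(w)}$. Since $|y|\le1$ and $\theta\eta\le1/2$, the KL divergence between two such sample laws is at most
$$\tfrac12\chi^2(P_{\theta\eta y}\|P_{\theta\eta y'})\le\frac{\theta^2\eta^2|y-y'|^2}{d+1}\le2\theta^2\eta^2 .$$

In Pair I the training laws coincide, so the total divergence is at most $2n\theta^2\eta^2$. In Pair II the test laws coincide. The training experts also agree whenever $\|w_j\|_\infty>2r$, since a coordinate option then beats both special options. The total divergence for Pair II is therefore at most $2m(2r)^d\theta^2\eta^2$.

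Each of the following choices makes the total divergence at most $2c_1^2$.

| Pair | $r$ | $\eta$ | Order of $t^{1+\kappa}$ |
|---|---|---|---|
| I | $1/2$ | $n^{-1/(2\kappa+2)}$ | $n^{-1/2}$ |
| II | $1/2$ | $m^{-1/(2\kappa+2)}$ | $m^{-1/2}$ |
| II | $\frac12m^{-1/(2\kappa+d)}$ | $1$ | $m^{-(1+\kappa)/(2\kappa+d)}$ |

Take the row with the largest $t$, so that $t^{1+\kappa}$ has order $\delta$. By Pinsker's inequality and the coupling, the two shift-averaged data laws are within total variation distance $c_1+2/8\le1/2$.

The zero-loss sets are disjoint. Hence the expected masses that $\Pi$ gives to their complements, under the respective laws, sum to at least $1/2$. One of these masses is at least $1/4$, and this remains true for some fixed choice of shifts. Now apply (15). $\square$

## F Proof of Theorem 5.6

Fix $h\in H\cup\{1/2\}$ and write $\omega=\omega(h)$. Let $\Phi(h)$ be defined as $\hat\psi(h)$, with $F_h$ in place of $\hat F_h$. The function $F_h$ is 2-Lipschitz for $\|\cdot\|$. Shrinking $\mathcal R_h$ toward a minimizer of $F_h$ by the factor $n^{-1/2}\le\omega$ gives
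$$\psi(h)\le\Phi(h)\le\psi(h)+\omega\big(4+\tfrac d2\log n\big).$$

Let $G'$ have density proportional to $e^{-F_h/\omega}$ on $\mathcal R_h$, and put $I=\int e^{-Z/\omega}dG'$. Then $\hat\psi(h)+\mathbb EF(U)-\Phi(h)=-\omega\log I$. Lemma 5.3 and Jensen's inequality give $\mathbb EI^{\pm1}\le e^3$. Thus $|\log I|\le3+3\log N$, except with probability $2N^{-3}$. There are at most $N$ bandwidths. With probability at least $1-2N^{-2}$, therefore,
$$|\hat\psi(h)+\mathbb EF(U)-\psi(h)|\le\bar\omega(h)\qquad\text{for all }h\in H\cup\{1/2\}.\tag{16}$$

Choose $h_0\in H$ within a factor of two of $\frac14m^{-1/(2\kappa+\bar d)}$. The formulas for $v$ give $c\,h_0^{1+\kappa}\le\omega(h_0)\le C\delta_+$. By (14), $\psi(2h_0)\le\bar\omega(h_0)$ once $N$ exceeds a constant depending on $d,\kappa,L$. For smaller $N$ the claim is immediate, because $\rho\le4$ by (1).

On the event (16), $h_0$ passes the selection test, since $\bar\omega$ is nonincreasing. Hence $\hat h\ge h_0$. The bandwidth $\hat h$ also passes, so (10) gives
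$$\tfrac12\psi(2\hat h)\le\psi(2\hat h)-\psi(\hat h)\le5\bar\omega(\hat h).$$
Thus $\hat h$ belongs to the deterministic set $H'=\{h\in H:h\ge h_0,\ \psi(2h)\le10\bar\omega(h)\}$. Applying (4) to each element of $H'$,
$$\mathbb E\int\rho\,d\Pi_{\hat h,1/\bar\omega(\hat h)}\le\frac8{N^2}+C\sum_{h\in H'}\bar\omega(h)\le C'\delta_+\log^2(eN).$$
The $L_1$ bound follows from (2) and Jensen's inequality. $\square$
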